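# THE STATISTICAL PRICE OF SHARED OUTPUT LAYERS IN WEIGHT-DECAYED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score networks made of parallel ReLU branches and shared output layers can recover low frequencies at the minimax rate when their norms are constrained. In practice, the constraints are replaced by weight decay. We show that the cost of this replacement is set by the ratio $r$ of output depth to branch depth. For $\beta$-smooth data that are non-Gaussian in $k$ Fourier coordinates, global minimizers memorize the sample below a critical weight decay of order $n^{-1/(1+r)}$. Above it, we determine their worst-case error up to logarithms. Outside a polylogarithmic critical window, the best attainable rate is $n^{-2\beta/(2\beta(1+r)+k)}$. For suitable cutoffs and stopping times, the score lower bound covers the window as well. Equal depths therefore change the exponent from $2\beta/(2\beta+k)$ to $2\beta/(4\beta+k)$. Deeper branches or a modified penalty restore the minimax rate without knowledge of the cutoff or the smoothness.

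## 1 Introduction

Diffusion models trained by denoising score matching are nearly minimax optimal when the size of the score network is matched to the sample size (Oko et al., 2023), and they benefit from low-dimensional structure (Chen et al., 2023a). For networks large enough to store the training set, complexity must be controlled in another way.

Anonymous (2027), hereafter [A], does this with norm constraints. Its network has arbitrarily many parallel branches followed by shared output layers of the same depth, and each part has its own norm budget. With budgets tuned to a band of $k$ Fourier coordinates, the statistical error has order $n^{-2\beta/(2\beta+k)}$ up to logarithms. Weight decay is then proposed as a substitute for the constraints, and Proposition E.11 of [A] shows that it bounds both norms.

A norm bound, however, does not make a penalized minimizer a constrained minimizer. Weight decay also lets the two parts trade scale: all branches can shrink while the output layers, which are paid for only once, amplify their sum. This raises two questions.

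*At what rate does weight decay recover a frequency band?*

*Does the rate depend on how depth is divided between parallel and shared layers?*

Let $r$ be the output depth divided by the branch depth. We obtain the following answers.

- **Cost of a score function (Theorem 4.1).** Weight decay charges $m^{1/(1+r)}$ for $m$ active branches, while their statistical complexity grows linearly in $m$. Using separate coefficients for the two parts does not change this.

- **Exact rates (Theorem 5.1 and Corollary 5.2).** We give matching bounds on the score error and the low-frequency KL error. Outside a critical window, the best exponent is $2\beta/(2\beta(1+r)+k)$. The resulting rate is minimax up to logarithms exactly when $r=O(\log\log n/\log n)$.

- **A gap in the regularization path (Theorem 5.3 and Proposition 5.4).** For fixed $r>0$, no choice of coefficients produces a global minimizer of the statistically optimal size. The optimal rate is attained at non-global local minimizers, and at global minimizers of a modified penalty.

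## 2 Related Work

**Norm control in parallel networks.** Zhang & Wang (2023) relate weight decay on a sum of ReLU networks to a sparsity penalty. They obtain nearly minimax regression rates, using an additional assumption to pass from the constrained problem to the penalized one. Their architecture has no deep shared part and corresponds to $r=0$. Zhang et al. (2024) treat norm-constrained residual networks, and [A] treats score networks with shared output layers. We analyze the penalized problem directly and prove lower bounds for its minimizers. Our covering argument borrows two ideas from these works: discarding small branches and centering the biases.

**Depth and phase transitions.** Rescaling layers by homogeneity is standard (Neyshabur et al., 2015). Jacot (2023) uses it to relate weight decay at large depth to a notion of rank. Ziyin & Ueda (2022) find a first-order transition between zero and nonzero solutions in deep linear networks, and they remove it by raising the norm to a higher power. Our modified penalty follows that idea. Ladewig et al. (2026) study further transitions of linear networks. The transition here separates nonparametric underfitting from memorization, and its location depends on a ratio of depths.

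**Memorization in diffusion models.** Buchanan et al. (2025) locate a memorization threshold by comparing the training losses of memorizing and generalizing denoisers. Latourelle-Vigeant et al. (2026) analyze regularized kernel denoisers in high dimension. Farghly et al. (2026) show that fitting the empirical score conflicts with generalization, and Lemma B.2 is a low-frequency statement of that kind. To our knowledge, no earlier work determines a nonparametric rate for weight decay as a function of shared depth.

## 3 Diffusion Models, Frequency Bands, and Weight Decay

### 3.1 Score Matching and Sampling

For a law $Q$ on $\mathbb R^d$, let $Q_t$ be the law of $\alpha_tX+\sigma_tZ$. Here $X\sim Q$ and $Z\sim\Gamma=\mathsf N(0,I)$ are independent, $\alpha_t=e^{-t/2}$, and $\sigma_t^2=1-e^{-t}$. Write $s^Q(\cdot,t)$ for the score of $Q_t$, and set
$$\|v\|_Q^2=\int_{t_0}^T\mathbb E_{Q_t}|v(\cdot,t)|^2\,dt .$$
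Given independent samples $X_1,\dots,X_n\sim P$ with empirical law $P_n$, the training loss is
$$\widehat{\mathcal L}(s)=\frac1n\sum_{i=1}^n l_s(X_i),\qquad l_s(x)=\int_{t_0}^T\mathbb E\,|s(\alpha_tx+\sigma_tZ,t)+Z/\sigma_t|^2\,dt .$$
The sampler solves $dY_u=[Y_u/2+s(Y_u,T-u)]\,du+dW_u$ from $Y_0\sim\Gamma$. Its law at time $T-t_0$ is $\widehat P_s$.

### 3.2 Data Distribution and Frequency Bands

Fix $\beta>0$ and $0<c_0<1<H$, and let $\phi$ be the standard Gaussian density. The class $\mathcal P$ consists of probability densities $f\phi$ with $f\ge c_0$ and Hölder norm $\|f\|_{\mathcal H^\beta}\le H$. This is Assumption 4.1 of [A] with unit reference variance.

Let $\Pi_w$ project onto the Fourier frequencies up to $w$. Its rank is $k=d_{\rm eff}(w)=\min\{d,2w+1\}$. Let $\mathcal P_w\subset\mathcal P$ be the subclass with $f=f\circ\Pi_w$, which equals $\mathcal P$ at the full cutoff. For $P\in\mathcal P$, replacing the high frequencies by independent standard Gaussians gives a law $P_{[w]}\in\mathcal P_w$. We measure error by
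$$\mathcal R(s)=\|s-s^P\|_P^2,\qquad \mathcal R_w(s)=\|\Pi_w(s-s^P)\|_P^2,\qquad \mathcal K_w(s)=\mathrm{KL}\big((\Pi_w)_\sharp P\,\|\,(\Pi_w)_\sharp\widehat P_s\big).$$
On $\mathcal P_w$, these are the risks of [A], and the remainders in its Theorem B.1 vanish. Its constrained estimator then attains $n^{-2\beta/(2\beta+k)}$ up to logarithms. This rate is minimax for $\mathcal K_w$ by the construction in its Theorem C.2.

### 3.3 Score Network and Penalty

The network is
$$s_\theta(x,t)=g_{\rm out}\big(g_1(x,t),\dots,g_M(x,t)\big).$$
The branches $g_i$ have $L$ affine layers, and $g_{\rm out}$ has $L_{\rm out}$. Within each of these networks, consecutive layers are separated by ReLU and the width is $W$. A parameter $\theta$ is *feasible* if $|s_\theta(x,t)|\le S/\sigma_t$ on $\mathbb R^d\times[t_0,T]$.

Let $E_{\rm br}$ and $E_{\rm out}$ be the sums of squared weights and biases in the two parts. For $\lambda,\lambda_{\rm out}>0$, we study
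$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\text{ feasible}}\ \widehat{\mathcal L}(s_\theta)+\mathrm{pen}(\theta),\qquad \mathrm{pen}(\theta)=\lambda E_{\rm br}+\lambda_{\rm out}E_{\rm out},\tag{3.1}$$
and write $\widehat s=s_{\widehat\theta}$. Minimizers exist by continuity and coercivity. When $L_{\rm out}=L$, this is equation (4.3) of [A].

**Assumption 3.1.** Put $\ell=\log n$ and $r=L_{\rm out}/L$. For a fixed $a\ge9$ and a sufficiently large constant $W_d=O(d)$,
$$\ell^8\le L,L_{\rm out}\le\ell^a,\qquad r\le a,\qquad W_d\le W\le\ell^a,\qquad M\ge n+2,$$
$$\ell^2\le S\le\ell^a,\qquad \ell\le T\le2\ell,\qquad n^{-a}\le t_0\le n^{-2/k}.$$
Upper bounds on $\mathcal K_w$ additionally assume $t_0\le1/n$.

For large $a$, this covers the minimal depth (A.28) and output cap (A.2) of [A]. It also covers the times in its Proposition 5.4 and, when $k\ge2$, those in its Theorem 5.1.

Throughout, Assumption 3.1 holds and $n$ is sufficiently large. Constants $c,C$, and the powers of $\ell$ hidden in $\widetilde O$ and $\widetilde\Omega$, depend only on $a,d,\beta,c_0,H$.

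## 4 Shared Output Layers Discount Parallel Branches

Define the depth share of the branches, the effective coefficient, and the effective branch count by
$$\nu=\frac1{1+r},\qquad \bar\lambda=\lambda^\nu\lambda_{\rm out}^{1-\nu},\qquad N(\theta)=E_{\rm br}E_{\rm out}^{\,r}.$$
The weighted arithmetic–geometric mean inequality gives
$$\mathrm{pen}(\theta)\ge\bar\lambda N(\theta)^\nu .\tag{4.1}$$
The next theorem shows that $N(\theta)$ measures capacity and that (4.1) has the correct order.

**Theorem 4.1 (Capacity and cost).** Let $\mathcal Y=\{|x|\le n^2\}\times[t_0,T]$.

1. For $1\le N\le n$, the feasible networks with $N(\theta)\le N$ have an internal $1/n$-cover in the uniform norm on $\mathcal Y$, with logarithmic size at most $N\ell^{4a+2}$.

2. For $P\in\mathcal P$ and an integer $1\le m\le n$, some feasible $\theta$ satisfies
$$\mathcal R(s_\theta)\le C\,\mathrm{KL}(P\|P_{[w]})+\widetilde O(m^{-2\beta/k}+n^{-1}),\qquad \mathrm{pen}(\theta)\le\ell^{a+1}\bar\lambda m^\nu .$$

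3. If $\max_i|X_i|\le\ell$, some feasible $\theta$ satisfies
$$\|s_\theta-s^{P_n}\|_{P_n}^2\le n^{-1},\qquad \mathrm{pen}(\theta)\le\ell^{a+1}\bar\lambda n^\nu .$$

4. For $1\le N\le n^{k/(\beta+k)}$, there is $P\in\mathcal P_w$ such that every feasible $\theta$ with $N(\theta)\le N$ has
$$\min\{\mathcal R_w(s_\theta),\mathcal K_w(s_\theta)\}=\widetilde\Omega(N^{-2\beta/k}).$$

Appendix A contains the proof.

**Why a concave cost matters.** With $m$ branches, a network can gain about $m/n$ in training loss by fitting the sample, and it pays about $\bar\lambda m^\nu$. Since $\nu<1$, the ratio of gain to cost is largest at $m\approx n$. Preventing full memorization therefore requires $\bar\lambda\gtrsim n^{-\nu}$. At that strength, the much smaller networks that generalize well are overcharged.

## 5 Score Estimation and Distribution Recovery

### 5.1 The Rate of Weight Decay

Set $\epsilon(\bar\lambda)=\bar\lambda^{2\beta/(2\beta+\nu k)}$.

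**Theorem 5.1 (Two phases).** For each $P\in\mathcal P_w$, there is an event of probability at least $1-C/n$ on which the following hold for all coefficients and all global minimizers of (3.1).

(a) If $\ell^{7a}n^{-\nu}\le\bar\lambda\le1$, then $\mathcal R(\widehat s)$, $\mathcal R_w(\widehat s)$ and $\mathcal K_w(\widehat s)$ are $\widetilde O(\epsilon(\bar\lambda))$.

(b) If $\bar\lambda\le\ell^{-7a}n^{-\nu}$, then the sampler memorizes:
$$\mathrm{KL}\big((P_n)_{t_0}\|\widehat P_{\widehat s}\big)\le1/\ell,\qquad \min\{\mathcal R_w(\widehat s),\mathcal K_w(\widehat s)\}\ge c .$$

Part (a) is sharp. For each $\lambda_1\in[\ell^{7a}n^{-\nu},1]$, there is $P\in\mathcal P_w$ such that, on its event, every global minimizer with $\bar\lambda\ge\lambda_1$ has $\min\{\mathcal R_w,\mathcal K_w\}=\widetilde\Omega(\epsilon(\lambda_1))$.

The proof is in Appendix B.2. Taking $\lambda_1=\ell^{7a}n^{-\nu}$ gives the rate after tuning.

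**Corollary 5.2 (Dependence on the depth ratio).** Let
$$\gamma_r=\frac{2\beta}{2\beta(1+r)+k}.$$
For every $P\in\mathcal P_w$, the choice $\lambda=\lambda_{\rm out}=\ell^{7a}n^{-\nu}$ gives $\mathcal R_w,\mathcal K_w=\widetilde O(n^{-\gamma_r})$. For some $P\in\mathcal P_w$, every choice with $\bar\lambda n^\nu\notin(\ell^{-7a},\ell^{7a})$, even a data-dependent one, gives $\mathcal R_w,\mathcal K_w=\widetilde\Omega(n^{-\gamma_r})$. Both statements hold with probability at least $1-C/n$.

**The price in frequencies.** The architecture of [A] has $r=1$. Its exponent under weight decay is therefore $2\beta/(4\beta+k)$, which stays below $1/2$ at every smoothness. In general, $\gamma_r$ is the minimax exponent for $k+2r\beta$ coordinates. Recovering frequencies up to $w$ thus costs as much as optimally recovering frequencies up to $w+r\beta$.

**Where depth should go.** The ratio $n^{-\gamma_r}/n^{-\gamma_0}$ is $\exp(\Theta(r\log n))$, which is polylogarithmic exactly when $r=O(\log\log n/\log n)$. For example, $L\ge L_{\rm out}\log n$ makes ordinary weight decay nearly minimax, with a coefficient that depends on neither $w$ nor $\beta$. Increasing both depths in proportion does not help.

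### 5.2 A Gap in the Regularization Path

The next result also applies inside the critical window.

**Theorem 5.3 (All coefficients).** Suppose $r\ge1/a$. On the event of Theorem 5.1, every global minimizer, for any positive coefficients, satisfies one of the following:

- **(U)** $N(\widehat\theta)=\widetilde O\big(n^{k/(2\beta(1+r)+k)}\big)$.
- **(O)** $N(\widehat\theta)=\widetilde\Omega(n)$ and $\widehat{\mathcal L}(s^P)-\widehat{\mathcal L}(\widehat s)=\widetilde\Omega(1)$.

There is $P\in\mathcal P_w$ for which (U) implies $\min\{\mathcal R_w,\mathcal K_w\}=\widetilde\Omega(n^{-\gamma_r})$. For this $P$, with probability at least $1-C/\ell$, all global minimizers for all positive coefficients satisfy
$$\mathcal R(\widehat s)=\widetilde\Omega\big(\min\{n^{-\gamma_r},\,nt_0^{d/2}\}\big).\tag{5.1}$$

Appendix B.3 gives the proof.

**The optimal size is skipped.** The budgets of [A] correspond to $N\approx n^{k/(2\beta+k)}$, which lies strictly between (U) and (O). As the coefficients decrease, global minimizers jump over this size.

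**The critical window.** If $nt_0^{d/2}\ge n^{-\gamma_r}$, then (5.1) determines the best rate for $\mathcal R$ over all coefficients. This includes $k=d$ with $t_0=n^{-2/d}$ in every dimension. For smaller $t_0$, we do not rule out an accurate minimizer inside the window. In the worst case, any such minimizer must overfit in the sense of (O).

### 5.3 Restoring the Minimax Rate

**Proposition 5.4.** Each statement holds with probability at least $1-C/n$.

1. Let $P\in\mathcal P$. Every global minimizer of $\widehat{\mathcal L}(s_\theta)+\ell^{7a}n^{-1}(E_{\rm br}+E_{\rm out})^{1+r}$ over feasible $\theta$ satisfies
$$\mathcal R(s_\theta)\le\min_{0\le v\le d/2}\Big\{\widetilde O\big(n^{-2\beta/(2\beta+d_{\rm eff}(v))}\big)+C\,\mathrm{KL}(P\|P_{[v]})\Big\}.$$

2. Let $P\in\mathcal P_w$ and $\bar\lambda=\ell^bn^{-(2\beta+\nu k)/(2\beta+k)}$, where $b$ is a sufficiently large constant. Then (3.1) has a local minimizer with $\mathcal R,\mathcal K_w=\widetilde O(n^{-\gamma_0})$.

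See Appendix B.4 for the proof. For equal depths, part 1 simply squares the weight-decay term. One estimator then attains the full-score bound of [A] at the best cutoff, up to constants and logarithms. In part 2 with $r\ge1/a$, every global minimizer of the same objective memorizes, by Theorem 5.1(b).

## 6 Conclusion

Shared output layers make weight decay concave in the number of active branches. This separates penalized from constrained score matching by a polynomial factor, whose exponent is determined by the ratio of the two depths. Our results concern exact minimizers in fixed dimension and at polylogarithmic depth. It remains open which minimizer gradient training finds, and what happens inside the critical window at very small stopping times.

## A Proof of Theorem 4.1

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $\phi_v$ for the density of $\mathsf N(0,vI)$. Facts (F1)–(F5) are collected in Appendix C. The argument has five steps.

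- Step 1 proves the covering bound.
- Step 2 computes the score of a Gaussian mixture with one branch per component.
- Step 3 rescales that network to reduce its penalty.
- Step 4 applies the construction to $P_n$ and $P$.
- Step 5 derives the lower bound from the covering bound.

**• Step 1: cover the networks.** If $E_{\rm out}=0$, the network is zero. Otherwise, multiply each output matrix by $E_{\rm out}^{-1/2}$ and each branch matrix by $E_{\rm out}^{r/2}$. Multiply each bias by the product of the factors up to and including its layer. Since $rL=L_{\rm out}$, the function is unchanged.

The output network is now $1$-Lipschitz. If $e_i$ is the sum of squared matrix entries in branch $i$, then $\sum_ie_i\le N$. A branch with $e_i\le1/4$ has Lipschitz constant at most $e_i^{L/2}\le2^{1-L}e_i^{1/2}$. Freeze all such branches at their values at $y_0=(0,T)$. On $\mathcal Y$, this changes the output by at most $2^{2-L}n^2\sqrt N\le1/(4n)$.

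At most $4N$ branches remain. They form, with the output layers, a network with $D=L+L_{\rm out}$ layers and $O(NDW^2)$ parameters. Each layer matrix has Frobenius norm at most $\sqrt n$.

To control the biases, subtract from the input and from every hidden vector its value at $y_0$. Each layer becomes
$$z\mapsto Az\qquad\text{or}\qquad z\mapsto\mathrm{ReLU}(Az+\tau)-\mathrm{ReLU}(\tau).$$
On $\mathcal Y$ we have $|Az|\le R:=2n^{2+D/2}$, so clipping the coordinates of $\tau$ to $[-R,R]$ changes nothing. The remaining offset $s_\theta(y_0)$ has norm at most $2S$.

All parameters are now bounded by $n^{O(D)}$, and the output is $n^{O(D)}$-Lipschitz in them. A grid gives an external $1/(2n)$-cover of logarithmic size $O(ND^2W^2\ell)\le N\ell^{4a+2}$. Choosing a member of the class in each nonempty ball proves part 1.

**• Step 2: compute a mixture score.** Consider
$$Q=\sum_{i=1}^m\pi_i\,\mathsf N(z_i,\Sigma),\qquad m\le n,\quad |z_i|\le\ell^2,\quad 0\preceq\Sigma\preceq I.\tag{A.1}$$
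We construct a network $s$ that obeys the output cap and for which
$$\sup_{t\in[t_0,T]}Q_t\{|s-s^Q|>1/n\}\ \text{ is negligible}.\tag{A.2}$$
Work in an eigenbasis of $\Sigma$. Put $v_j=1-e^{-t}(1-\Sigma_{jj})\in[n^{-a}/2,1]$ and
$$\rho_i=\pi_i\exp\Big(-\sum_j\frac{(x_j-\alpha_tz_{ij})^2}{2v_j}\Big),\qquad u_{ij}=\frac{\alpha_tz_{ij}-x_j}{v_j}.$$
Then $s^Q=\sum_i\rho_iu_i/\sum_i\rho_i$. Outside a set of negligible $Q_t$-probability,
$$|x|\le2\ell^2,\qquad \sum_i\rho_i\ge e^{-\ell^2},\qquad \sigma_t|s^Q|\le\ell.\tag{A.3}$$
The first claim is a Gaussian tail bound. The second follows by integrating the density bound $q_t\le n^C\sum_i\rho_i$ over that ball. The third follows from (F1) and Jensen's inequality.

Multiplication on $[-B,B]^2$ can be computed to accuracy $\eta$ with constant width, bounded weights and depth $O(1+\log(B/\eta))$ (Yarotsky, 2017; see Lemma E.2 of [A] for this form). Hence each of the following operations can be computed to accuracy $e^{-\ell^3}$ with constant width and depth $O(\ell^6)$.

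- *Products* of numbers bounded by $e^{2\ell^2}$.
- *The map $e^{-u}$ on $[0,n^C]$.* Square $1-2^{-J}u$ repeatedly, $J=O(\ell^3)$ times, clipping to $[0,1]$.
- *The map $1/u$ on $[e^{-\ell^2},1]$.* Evaluate $\prod_{j<J}(1+(1-u)^{2^j})$ with $J=O(\ell^2)$.

In the last two cases, errors grow by a factor of at most $C^J$. It therefore suffices to compute each product to accuracy $e^{-C'\ell^3}$.

Branch $i$ approximates $(\rho_i,\rho_iu_i)$. The output network sums these vectors and divides. Before each operation, its arguments are clipped to the stated range. A bounded number of operations are composed, and each exact operation is $e^{O(\ell^2)}$-Lipschitz on its range. On (A.3), the total error is thus at most $e^{O(\ell^2)-\ell^3}\le1/n$.

One more branch computes a piecewise linear function $B(t)\in[\ell/\sigma_t,2\ell/\sigma_t]$ with $O(\ell)$ knots. The output network clips each coordinate to $[-B(t),B(t)]$. This enforces the cap everywhere and does not increase the error on (A.3), which proves (A.2). All depths are $O(\ell^6)$, all widths are $O(d)$, and all parameters are bounded by $n^C$.

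**• Step 3: redistribute the scale.** Carry a constant coordinate through each branch. Add a branch that outputs $1$, and carry its value through the output network. Biases are then needed only in the first layers of the branches, where we regard them as matrix columns. There are at most $m+2$ active branches, and the others are set to zero.

Insert identity layers after hidden ReLU layers to reach the depths $L$ and $L_{\rm out}$. At $O(\ell^6)$ layer positions $j$, the matrices have Frobenius norm at most $c_j=n^C$. At all other positions, they have norm at most $c_j=\sqrt{W_d}$. Since $L\ge\ell^8$,
$$\prod_jc_j=\zeta^{D}\qquad\text{with }\zeta\le C.$$
Divide the matrices at position $j$ by $c_j$. Then multiply the branch matrices by $u$ and the output matrices by $v$, where $u,v>0$ solve
$$u^\nu v^{1-\nu}=\zeta,\qquad \lambda mu^2=\lambda_{\rm out}v^2.$$
The first equation preserves the function. Both sides of the second equal their weighted geometric mean, which is $\bar\lambda m^\nu\zeta^2$. Therefore
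$$\mathrm{pen}(\theta)\le\lambda(m+2)Lu^2+\lambda_{\rm out}L_{\rm out}v^2\le\ell^{a+1}\bar\lambda m^\nu.\tag{A.4}$$

**• Step 4: choose the mixtures.** Since $|s|+|s^Q|\le n^C(1+|x|)$, (A.2) and Cauchy–Schwarz give $\|s-s^Q\|_Q^2\le1/n$. Taking $Q=P_n$ and $\Sigma=0$ proves part 3.

For part 2, we claim that some $Q$ of the form (A.1) satisfies
$$\mathrm{KL}(P_{[w]}\|Q)=\widetilde O(m^{-2\beta/k}),\qquad p_{[w]}\le Cq\ \text{ on }\{|x|\le\ell\}.\tag{A.5}$$
Given the claim, $p\le Cp_{[w]}$ implies that $P_t(E)\le CQ_t(E)$ up to a negligible term, for every measurable $E$. Hence $\|s-s^Q\|_P^2\le1/n$ as well. Facts (F3) and (F5) bound $\|s^Q-s^P\|_P^2$, and part 2 follows.

⋆ *Correct the smoothing bias.* To prove (A.5), we adapt the correction and moment-matching method of Kruijer et al. (2010). If $m\le\ell^{4k}$, take $Q=\Gamma$. Otherwise, work in the $k$ retained coordinates and append independent Gaussians at the end. Write $p=f\phi$ for the retained density. For a large constant $C_1$, set
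$$h=C_1\ell^3m^{-1/k},\qquad \varrho=\sqrt{1-h^2},\qquad Gu(x)=\mathbb Eu(x+hZ/\varrho),\qquad \tilde f=\sum_{j=0}^{\lceil\beta\rceil-1}(I-G)^jf .$$
Since $h\le C_1/\ell$ and $\|(I-G)f\|_\infty\le Ch^{\beta\wedge1}$, we have $0<\tilde f\le2H$.

Moreover, $f-G\tilde f=(I-G)^{\lceil\beta\rceil}f$. The operator on the right annihilates polynomials of degree less than $\beta$, and its kernel has $\beta$th absolute moment $O(h^\beta)$. Taylor's theorem gives $\|f-G\tilde f\|_\infty\le Ch^\beta$. Completing the square,
$$\phi(x)\,G\tilde f(x)=\int\phi_{h^2}(x-\varrho z)\,\tilde f(z/\varrho)\,\phi(z)\,dz=(\mu*\phi_{h^2})(x),$$
where $\mu$ is a positive measure of mass $1+O(h^\beta)$ with $\mu\le2H\,\mathsf N(0,\varrho^2I)$.

⋆ *Discretize.* Cover $[-2\ell,2\ell]^k$ by $O((\ell/h)^k)$ disjoint cubes of side $h$, and discard the mass of $\mu$ outside them. Let $J=\lceil\ell^2\rceil$. On each cube, Carathéodory's theorem replaces $\mu$ by a positive measure with $O(\ell^{2k})$ atoms and the same moments of order less than $J$. For large $C_1$, there are at most $m$ atoms in total.

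By Fourier inversion, the $J$th directional derivatives of $\phi$ are bounded by $\sqrt{J!}$. The mixture density therefore changes uniformly by at most
$$Ch^{-k}\big(e^{-2\ell^2}+k^{J/2}/\sqrt{J!}\big)\le e^{-\ell^2}.$$
Its total mass has not increased, so its mass outside $\{|x|\le\ell\}$ remains negligible. After normalization, $q/p=1+O(h^\beta)$ on that ball, and $\log(p/q)\le n^C(1+|x|^2)$ everywhere. Thus
$$\int\big(q-p+p\log(p/q)\big)\le Ch^{2\beta},$$
which proves (A.5).

**• Step 5: prove the lower bound.** Let $1/h=\lceil(N\ell^{4a+3})^{1/k}\rceil$. The restriction on $N$ gives $\sqrt{t_0}=o(h)$ and $\ell/n=o(h^\beta)$. Fix a nonzero $\psi\in C_c^\infty((0,1)^k)$ with integral zero. For a small constant $\eta$, the retained densities
$$\phi(x)+\eta h^\beta\sum_{j\in\{0,\dots,1/h-1\}^k}\omega_j\,\psi(x/h-j),\qquad\omega_j\in\{0,1\},$$
define members of $\mathcal P_w$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{h^{-k}/8}$ words $\omega$ at mutual Hamming distance at least $h^{-k}/8$.

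Take two of the resulting laws $P,P'$, and let $F=f-f'$. Their retained marginals are at total variation distance at least $ch^\beta$. Also,
$$\|F\|_{L^2(\Gamma)}\ge ch^\beta,\qquad\|\nabla F\|_\infty\le Ch^{\beta-1},\qquad \int F\,d\Gamma=0.$$
For $F_t=f_t-f'_t$, with $f_t$ as in (F4), it follows that
$$\|F_{t_0}-F\|_{L^2(\Gamma)}\le C\sqrt{t_0}\,h^{\beta-1}=o(h^\beta),\qquad \|F_T\|_{L^2(\Gamma)}\le e^{-T/2}\|F\|_{L^2(\Gamma)}.$$
Since $\mathrm{KL}(P_t\|P'_t)\asymp\|F_t\|_{L^2(\Gamma)}^2$, (F3) gives $\|s^P-s^{P'}\|_P\ge ch^\beta$. This score difference lies in the range of $\Pi_w$, and all the norms $\|\cdot\|_P$ are equivalent to $\|\cdot\|_\Gamma$.

Now take two networks in one ball of the cover from Step 1. They are $O(\ell/n)$-close in $\|\cdot\|_\Gamma$. By the cap and $e^{T/2}\le n$, their samplers leave $\{|x|\le n^2\}$ with negligible probability. Girsanov's theorem up to the exit time and Pinsker's inequality make the generated laws $O(\ell/n)$-close in total variation.

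For small $c'$, each ball can therefore achieve $\mathcal R_w\le c'h^{2\beta}$ for at most one law in the family. By Pinsker's inequality, the same holds for $\mathcal K_w$. There are more than twice as many laws as balls, so some law is served by no ball in either sense. This proves part 4. ∎

## B Proofs for Section 5

Write $\Delta(s)=\widehat{\mathcal L}(s)-\widehat{\mathcal L}(s^P)$ and $\Lambda=\ell^{6a+4}$.

### B.1 Two Probabilistic Estimates

**Lemma B.1.** Let $P\in\mathcal P$. With probability at least $1-1/n$, we have $\max_i|X_i|\le\ell$, and every feasible $\theta$ satisfies
$$|\Delta(s_\theta)-\mathcal R(s_\theta)|\le\tfrac12\mathcal R(s_\theta)+\Lambda\,(N(\theta)+1)/n .$$

*Proof.* The bound on the sample fails with negligible probability. Every function obeying the cap has
$$0\le l_s\le V:=(S+\sqrt d)^2\int_{t_0}^T\sigma_t^{-2}dt\le C\ell^{2a+1}.$$
Let $\bar s$ be the projection of $s^P$ onto the ball of radius $S/\sigma_t$. By (F4), $\bar s=s^P$ for $|x|\le3\ell$. Hence $\mathcal R(\bar s)$ is negligible, and so is $\Delta(\bar s)$ when $\max_i|X_i|\le\ell$.

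Factoring the difference of squares and applying Cauchy–Schwarz gives, for any law $Q$,
$$\mathbb E_Q(l_s-l_{\bar s})^2\le4V\|s-\bar s\|_Q^2.\tag{B.1}$$
For fixed $s$ and $u\ge1$, Bernstein's inequality and (F1) now give
$$|\Delta(s)-\mathcal R(s)|\le\tfrac12\mathcal R(s)+CVu/n,$$
outside a further event of probability $2e^{-u}$.

Apply this to the covers for $N=1,\dots,n$, with $u=N\ell^{4a+2}+3\ell$, and take a union bound. Replacing a network by its cover element changes $\Delta$ and $\mathcal R$ by at most $CV/n$. For $N(\theta)>n$, the claim follows from $0\le l_s\le V$. ∎

**Lemma B.2.** Let $P\in\mathcal P_w$. With probability at least $1-C/n$,
$$\mathrm{TV}\big((\Pi_w)_\sharp P,(\Pi_w)_\sharp(P_n)_{t_0}\big)\ge c,\qquad \inf_s\big\{\|s-s^{P_n}\|_{P_n}^2+\mathcal R_w(s)\big\}\ge c,$$
where the infimum is over all measurable vector fields.

*Proof.* **• Step 1: total variation.** Work in the retained coordinates and fix $|x|\le1$. With probability at least $c_A>0$, no point $\alpha_{t_0}X_i$ lies within $An^{-1/k}$ of $x$. Conditional on this event, the smoothed empirical density at $x$ has mean at most $C\,\mathbb P(|Z|>A)$, because $\sigma_{t_0}\le n^{-1/k}$.

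For a large constant $A$, Markov's inequality puts this density below half the true density with conditional probability at least $1/2$. Integrating over $x$ bounds the expected total variation from below. One observation changes the total variation by at most $1/n$, so McDiarmid's inequality gives the first claim.

**• Step 2: score error.** Let $t_1=n^{-2/d}\ge t_0$, and let $\widehat p_t$ be the density of $(P_n)_t$. Choose a unit vector $e$ in the range of $\Pi_w$, and define
$$\langle F\rangle=\int_{t_1}^{2t_1}\sigma_t^{-2}\int_{|x|\le1}F\,dx\,dt,\qquad Y=\sigma_t\,\partial_e\widehat p_t(x).$$
On this region, $n\sigma_t^d\asymp1$. Thus $Y$ is a sum of $n$ independent variables $\xi_i$ with
$$|\xi_i|\le C,\qquad \mathbb E|\xi_i|\le C/n,\qquad \mathbb E\xi_i^2\ge c/n.$$
Consequently $\mathbb EY^2\ge c$ and $\mathbb EY^4\le C$, so $\mathbb E|Y|\ge c$ by Hölder's inequality. One observation changes $\langle|Y|\rangle$ by at most $C/n$. Hence $\langle|Y|\rangle\ge c$ except with negligible probability.

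Next, $\langle\widehat p_t^{\,2}\rangle\le n^{-2}\sum_{i,j}K(X_i,X_j)$, where
$$K(x,x')=\int_{t_1}^{2t_1}\sigma_t^{-2}\phi_{2\sigma_t^2}(\alpha_t(x-x'))\,dt\le Cn,\qquad\sup_x\mathbb EK(x,X_1)\le C.$$
The diagonal part is bounded. The off-diagonal part has bounded mean and, by Hoeffding's variance formula, variance $O(1/n)$. Thus $\langle\widehat p_t^{\,2}\rangle\le C$ with probability at least $1-C/n$.

Finally, for any $s$,
$$|Y|\le\sigma_t\widehat p_t\big(|s^{P_n}-s|+|\Pi_w(s-s^P)|+|s^P|\big).$$
On the region of integration, (F4) gives $p_t\ge c$ and $\sigma_t|s^P|=o(1)$. Cauchy–Schwarz then yields
$$c\le C\|s-s^{P_n}\|_{P_n}+C\mathcal R_w(s)^{1/2}+o(1).\qquad∎$$

### B.2 Proof of Theorem 5.1

Work on the events of Lemmas B.1 and B.2, which do not depend on the coefficients. Set
$$\kappa=\frac{2\beta}k,\qquad m=\bar\lambda^{-1/(\kappa+\nu)},\qquad\lambda_*=n^{-(\kappa+\nu)/(\kappa+1)},\qquad\bar N=\Big(\frac{n\bar\lambda}{2\Lambda}\Big)^{1/(1-\nu)}.$$
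Then $\epsilon(\bar\lambda)=m^{-\kappa}=\bar\lambda m^\nu$ and $\lambda_*\le n^{-\nu}$. Up to an additive constant, the objective is $\Phi(\theta)=\Delta(s_\theta)+\mathrm{pen}(\theta)$.

**• Step 1: compare with an approximating network.** Suppose $\lambda_*\le\bar\lambda\le1$, so that $m\ge1$ and $m/n\le m^{-\kappa}$. Apply Theorem 4.1(2) with $\lceil m\rceil$. By (4.1) and Lemma B.1, the resulting parameter $\theta^\circ$ has
$$N(\theta^\circ)=\widetilde O(m),\qquad\Phi(\theta^\circ)=\widetilde O(\epsilon(\bar\lambda)).$$
If $N(\theta)\le\bar N$, then $\Lambda N(\theta)/n\le\bar\lambda N(\theta)^\nu/2$, and therefore
$$\Phi(\theta)\ge\tfrac12\mathcal R(s_\theta)+\tfrac12\bar\lambda N(\theta)^\nu-\Lambda/n.$$
Combining the two bounds,
$$N(\theta)\le\bar N\ \text{ and }\ \Phi(\theta)\le\Phi(\theta^\circ)\quad\Longrightarrow\quad\mathcal R(s_\theta)=\widetilde O(\epsilon(\bar\lambda))\ \text{ and }\ N(\theta)=\widetilde O(m).\tag{B.2}$$

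**• Step 2: strong weight decay.** Let $\bar\lambda\ge\ell^{7a}n^{-\nu}$. Comparison with the zero network gives
$$\bar\lambda N(\widehat\theta)^\nu\le\widehat{\mathcal L}(0)\le C\ell.$$
Hence $N(\widehat\theta)\le n\le\bar N$. For $\bar\lambda\le1$, (B.2) and (C.1) prove part (a). For $\bar\lambda>1$, the same display gives $N(\widehat\theta)=\widetilde O(1)$.

Every minimizer with $\bar\lambda\ge\lambda_1$ thus has $N(\widehat\theta)=\widetilde O(\lambda_1^{-1/(\kappa+\nu)})$. This bound is uniform over $P$ and is at most $n^{k/(\beta+k)}$. Theorem 4.1(4) proves sharpness.

**• Step 3: weak weight decay.** Let $\bar\lambda\le\ell^{-7a}n^{-\nu}$. Comparing with Theorem 4.1(3) and using (F1),
$$\|\widehat s-s^{P_n}\|_{P_n}^2\le n^{-1}+\ell^{a+1}\bar\lambda n^\nu\le\ell^{-2}.$$
Fact (F2) gives the KL bound in (b). Lemma B.2 and Pinsker's inequality give the two lower bounds.

For later use, apply Lemma B.2 with $s=s^P$ to obtain
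$$\Delta(\widehat s)=\|\widehat s-s^{P_n}\|_{P_n}^2-\|s^P-s^{P_n}\|_{P_n}^2\le-c.\tag{B.3}$$
This completes the proof. ∎

### B.3 Proof of Theorem 5.3

**• Step 1: establish the alternatives.** Above the window, Step 2 of Appendix B.2 gives (U). Below it, (B.3) and Lemma B.1 give (O).

Inside the window, $1-\nu\ge1/(a+1)$ implies $\bar\lambda\ge\lambda_*$ and $\bar N=\widetilde\Omega(n)$. If $N(\widehat\theta)\le\bar N$, then (B.2) gives (U). Otherwise,
$$-\Delta(\widehat s)\ge\bar\lambda\bar N^\nu-\Phi(\theta^\circ)=\widetilde\Omega(1),$$
which gives (O). Theorem 4.1(4), applied to the bound in (U), supplies the required $P$.

**• Step 2: bound the risk under (O).** By (B.1) with $Q=P_n$, alternative (O) implies $\|\widehat s-\bar s\|_{P_n}^2=\widetilde\Omega(1)$. The contribution of $|x|>2\ell$ is negligible. On the remaining region, $\bar s=s^P$ and $|\widehat s-\bar s|\le2S/\sigma_t$. Cauchy–Schwarz gives
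$$\widetilde\Omega(1)\le2S\sqrt{\chi\,\mathcal R(\widehat s)},\qquad\chi=\int_{t_0}^T\sigma_t^{-2}\int_{|x|\le2\ell}\frac{\widehat p_t^{\,2}}{p_t}\,dx\,dt.$$
We have $\mathbb E\widehat p_t^{\,2}\le p_t^2+Cp_t/(n\sigma_t^d)$ and $nt_0^{d/2}\le1$. By Markov's inequality, $\chi=\widetilde O(1/(nt_0^{d/2}))$ with probability at least $1-1/\ell$. This proves (5.1). ∎

### B.4 Proof of Proposition 5.4

For part 1, the modified penalty is at least $\Lambda N(\theta)/n$. By Lemma B.1, the objective minus $\widehat{\mathcal L}(s^P)$ is at least $\mathcal R(s_\theta)/2-\Lambda/n$.

The proof of Theorem 4.1(2) does not use the condition $t_0\le n^{-2/k}$, so it applies at every cutoff $v$. Take $\lambda=\lambda_{\rm out}=1$ there. The resulting network has
$$N(\theta)\le(E_{\rm br}+E_{\rm out})^{1+r}=\widetilde O(m).$$
By Lemma B.1, its objective minus $\widehat{\mathcal L}(s^P)$ is at most
$$C\,\mathrm{KL}(P\|P_{[v]})+\widetilde O\big(m^{-2\beta/d_{\rm eff}(v)}+m/n\big).$$
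Optimizing over $m$ and $v$ proves part 1.

For part 2, we have $\bar\lambda=\ell^b\lambda_*$. In the notation of Appendix B.2,
$$(\bar N/m)^{1-\nu}=\frac{(\bar\lambda/\lambda_*)^{(\kappa+1)/(\kappa+\nu)}}{2\Lambda}\ge\frac{\ell^b}{2\Lambda}.$$
The logarithmic factors in Step 1 of that proof do not depend on $b$. For large $b$, both $N(\theta^\circ)$ and the size bound in (B.2) are therefore strictly below $\bar N$.

Minimize $\Phi$ over the closed set of feasible parameters with $N(\theta)\le\bar N$. By (B.2), the minimizer has $N(\theta)<\bar N$. Since $N$ is continuous, it is a local minimizer of (3.1). Its risks are $\widetilde O(n^{-\gamma_0})$ by (B.2) and (C.1). ∎

## C Helper Facts and Background

The laws $P,Q$ in (F1)–(F3) are members of $\mathcal P$ or finite Gaussian mixtures, including empirical laws.

**(F1) Denoising identities** (Vincent, 2011). Under the forward process started at $Q$,
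$$\sigma_ts^Q(X_t,t)=-\mathbb E[Z\mid X_t],\qquad \mathbb E_Q(l_s-l_{s^Q})=\|s-s^Q\|_Q^2 .$$

**(F2) Girsanov bound** (Chen et al., 2023b). For a feasible network $s$,
$$\mathrm{KL}(Q_{t_0}\|\widehat P_s)\le\tfrac12\|s-s^Q\|_Q^2+\mathrm{KL}(Q_T\|\Gamma).$$
By convexity, the last term is at most $Ce^{-T}(1+\mathbb E_Q|X|^2)$.

**(F3) Entropy dissipation** (Lyu, 2009, after a change of time and scale).
$$\|s^P-s^Q\|_P^2=2\,\mathrm{KL}(P_{t_0}\|Q_{t_0})-2\,\mathrm{KL}(P_T\|Q_T)\le2\,\mathrm{KL}(P\|Q).$$

**(F4) Regularity.** For $P\in\mathcal P$, we have $p_t=f_t\phi$, where $f_t(x)=\mathbb Ef(\alpha_tx+\sigma_tZ)\in[c_0,H]$. Gaussian differentiation gives
$$\nabla f_t(x)=\frac{\alpha_t}{\sigma_t}\,\mathbb E\big[Z\{f(\alpha_tx+\sigma_tZ)-f(\alpha_tx)\}\big].$$
Hence $|s^P(x,t)+x|\le C\sigma_t^{(\beta\wedge1)-1}$. Also $|f_{t_0}(x)-f(x)|\le Ct_0^{(\beta\wedge1)/2}(1+|x|)$, so $\mathrm{KL}(P\|P_{t_0})\le Ct_0^{\beta\wedge1}$.

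**(F5) A triangle inequality.** Suppose $p'/p\in[c_0/H,H/c_0]$, $p>0$, and $Q$ has a density. Then
$$\mathrm{KL}(P\|Q)\le C\{\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|Q)\}.$$
To see this, let $\varphi(u)=u-1-\log u$, $u=q/p'$ and $v=p'/p$. We have
$$\varphi(uv)=\varphi(u)+\varphi(v)+(u-1)(v-1).$$
The last term is at most $C\{\varphi(u)+\varphi(v)\}$, because $(u-1)^2\le C\varphi(u)$ on bounded intervals and $u-1\le C\varphi(u)$ for $u\ge2$. Integrating against $p\le Cp'$ proves the claim.

Combining (F2), (F4), (F5) with $P'=P_{t_0}$, and data processing gives
$$\mathcal K_w(s)\le C\{\mathcal R(s)+t_0^{\beta\wedge1}+n^{-1}\}\le C\{\mathcal R(s)+n^{-\gamma_0}\},\tag{C.1}$$
where the last inequality uses $t_0\le\min\{n^{-1},n^{-2/k}\}$.
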